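# Order-Optimal Global Convergence for Actor-Critic without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discounted reinforcement learning with a general policy parametrization when the environment cannot be reset. Existing $\tilde{\mathcal O}(\epsilon^{-2})$ global guarantees for such policies, including the neural actor-critic theorem of Ganesh et al. [2025], restart the system from its initial distribution throughout learning. We introduce Actor-Critic with Reverse Replay (AC-RR), which attains the same rate on one uninterrupted trajectory. The guarantee holds for the last iterate with high probability. It contains no network-width error and needs no lower bound on the critic's covariance. Its dependence on the mixing time is linear rather than quadratic. We also prove that the rate and the square-root dependence on the critic's approximation error are optimal. Restarts allow that error to be avoided, but without them no algorithm can remove it.

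## 1 INTRODUCTION

Reinforcement learning (RL) is often applied to systems that run continuously, such as communication networks and vehicle fleets. The learner then sees one correlated trajectory and cannot return the system to a chosen state. This is a difficulty for the discounted objective. Its gradient is an average over states reached soon after a start from the initial distribution $\rho$, while a long trajectory samples the stationary distribution.

Ganesh et al. [2025] analyze a natural actor-critic method, NAC-DD, with a general policy and a neural critic of width $m$. After $T$ transitions, its expected average optimality gap is

$$\tilde{\mathcal O}\Big(\frac{\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}}{1-\gamma}+\frac{t_{\rm mix}}{(1-\gamma)^3\sqrt T}+\frac{1}{m^{1/4}(1-\gamma)^{1/2}}\Big),\tag{1}$$

where $\epsilon_{\rm bias}$ and $\epsilon_{\rm app}$ are the actor and critic approximation errors. The actor samples are Markovian, but they come from the kernel $\gamma P+(1-\gamma)\rho$ rather than the true kernel $P$. The method therefore uses on the order of $(1-\gamma)T$ restarts. This leads to the following question.

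*Is $\tilde{\mathcal O}(\epsilon^{-2})$ global convergence possible with a general policy and a neural critic if the system is never restarted?*

We show that it is, and we identify which costs of giving up restarts are unavoidable.

Table 1: Global guarantees for discounted MDPs with general policies, each up to its own approximation errors.

| Reference | No restarts | Iterate | Type of bound | Samples |
|---|---|---|---|---|
| Mondal and Aggarwal [2024] | ✗ | average | expectation | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Ganesh et al. [2025] | ✗ | average | expectation | $\tilde{\mathcal O}(t_{\rm mix}^2\epsilon^{-2})$ |
| Cesani et al. [2026] | ✗ | last | expectation | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Naskar et al. [2026] | ✗ | average | expectation | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| This work | ✓ | last | high probability | $\tilde{\mathcal O}(t_{\rm mix}\epsilon^{-2})$ |
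| This work, non-degenerate critic | ✓ | last | high probability | $\tilde{\mathcal O}(\epsilon^{-2}+t_{\rm mix}\epsilon^{-1})$ |

### 1.1 RELATED WORKS

**Policy Gradient Approaches:** Mondal and Aggarwal [2024] and Cesani et al. [2026] reach the rate $\epsilon^{-2}$ using episodes started from $\rho$. Naskar et al. [2026] show that the usual actor assumptions, when imposed at every parameter, already place every policy within the error floor. They obtain $\epsilon^{-2}$ under different assumptions, on one trajectory for average reward and with restarts for discounted reward. In view of their observation, we impose our landscape assumption only on a superlevel set.

**Actor-Critic Approaches:** The closest work is Ganesh et al. [2025]. Naskar and Aggarwal [2026] remove knowledge of the mixing time for average reward, where the stationary distribution is the relevant one. Restarts are also unnecessary when the actor can be improved separately at every state [Khodadadian et al., 2021, Chen and Maguluri, 2022], but a general parametrization does not allow this. Off-policy gradient methods correct the distribution using models of density ratios or of $\nabla_\theta Q^{\pi_\theta}$ [Xu et al., 2021, Tosatto et al., 2022]. We assume only that $Q^{\pi_\theta}$ is approximately representable.

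**Policy Evaluation:** Jain et al. [2021] analyze reverse replay as a way to handle dependent data. Weights that balance features are classical under covariate shift [Yu and Szepesvári, 2012], and Deshpande et al. [2018] use predictable weights for adaptively collected data. Our coverage constant is a restricted $\chi^2$ quantity of the kind used by Duan et al. [2020].

### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

Theorem 1 is, to our knowledge, the first restart-free $\tilde{\mathcal O}(\epsilon^{-2})$ global guarantee in this setting. Its algorithm runs in polynomial time and multiplies the actor's error floor by $1+\iota$, for a chosen $\iota>0$. Theorem 2 removes that factor using exponential computation. Theorem 3 gives the corresponding lower bounds. There are two main obstacles.

First, the critic supplies values, not gradients. For a generic smooth objective, a value error $\alpha$ causes a gradient error of order $\sqrt\alpha$. This would give a floor of $\epsilon_{\rm app}^{1/4}$ and a cost of $\epsilon^{-4}$ per evaluation. We show that the curvature of the optimality gap is bounded by the gap itself, up to logarithms (Lemma 2). Steps of nearly constant length then make geometric progress. Mei et al. [2021] use a related non-uniform smoothness for tabular softmax policies.

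Second, the critic is trained on dependent stationary data and queried at $\rho$, with no eigenvalue bound. We train it backwards in time. Its prediction then equals a weighted average of returns whose weights are computed forwards in time. The noise is therefore a martingale, and an energy inequality controls the weights in any dimension (Lemmas 4 and 5).

## 2 SETUP

Consider an MDP $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with general state and action spaces and rewards in $[0,1]$. Put $H=1/(1-\gamma)$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities that are continuously differentiable in $\theta$. Write $\psi_\theta=\nabla_\theta\log\pi_\theta$ and

$$J(\theta)=\mathbb E_{s\sim\rho,\,a\sim\pi_\theta(\cdot|s)}\,Q^{\pi_\theta}(s,a).$$

We assume that the MDP has an optimal stationary policy, with value functions $V^*,Q^*$ and return $J^*$. The optimality gap is $D(\theta)=J^*-J(\theta)$.

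The learner observes a single trajectory $s_{t+1}\sim P(\cdot|s_t,a_t)$ from an arbitrary initial state. It knows $\rho$, which is part of the objective, and can integrate known functions against it. It cannot move the system to a draw from $\rho$.

**Assumption 1.** Under each $\pi_\theta$, the state chain has a stationary distribution $d^{\pi_\theta}$. From every state, it is within total variation $1/4$ of $d^{\pi_\theta}$ after $t_{\rm mix}$ steps.

By submultiplicativity, the distance after $t$ steps is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Let $\nu_\theta$ and $\rho_\theta$ be the laws of $(s,a)$ when $a\sim\pi_\theta(\cdot|s)$ and $s\sim d^{\pi_\theta}$ or $s\sim\rho$, respectively.

## 3 ACTOR-CRITIC WITH REVERSE REPLAY (AC-RR)

Ganesh et al. [2025] measure critic error against the linearization of a multi-layer network $Q(\cdot;\zeta)$ within distance $R_0$ of its initialization $\zeta_0$. We train this linearized network directly. Fix the initialization and put

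$$\phi=\big(Q(\cdot;\zeta_0),\nabla_\zeta Q(\cdot;\zeta_0)\big)/c_\phi\in\mathbb R^p,$$

where $c_\phi$ bounds the norm of the numerator. Then $\|\phi\|\le1$. Every function in their class has the form $\langle\phi,\zeta\rangle$ with $\|\zeta\|\le c_\phi\sqrt{1+R_0^2}$. Our proofs use only $\|\phi\|\le1$, so the width and depth are arbitrary. Define

$$\Sigma_\theta=\mathbb E_{\nu_\theta}[\phi\phi^\top],\qquad x_\theta=\mathbb E_{\rho_\theta}[\phi].$$

Computing $x_\theta$ uses no transitions.

### 3.1 ALGORITHMIC DESCRIPTION

**Notation.** After each transition, the learner ends the current *segment* with probability $1-\gamma$, using a private coin. The system simply continues. Segment $i$ consists of pairs $(s_{i,t},a_{i,t})$ for $0\le t\le T_i$, where $\Pr(T_i\ge t)=\gamma^t$. Write $z_i=(s_{i,0},a_{i,0})$ and $\phi_i=\phi(z_i)$.

**Block updates.** A block evaluates $\theta'$ while executing $\pi_\theta$. It discards $n$ segments and records the next $N$, where $N$ is drawn uniformly from $\{n,\dots,2n-1\}$. The regression targets are

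$$y_i=H\,r(s_{i,T_i},a_{i,T_i})\prod_{t=1}^{T_i}\frac{\pi_{\theta'}(a_{i,t}|s_{i,t})}{\pi_\theta(a_{i,t}|s_{i,t})}.$$

Starting from $\zeta_{N+1}=0$, the critic processes them in reverse order:

$$\zeta_i=\zeta_{i+1}-\eta\big(\langle\phi_i,\zeta_{i+1}\rangle-y_i\big)\phi_i,\qquad i=N,\dots,1.\tag{2}$$

The block returns $\tilde J=\langle x_{\theta'},\frac1N\sum_{i=1}^N\zeta_{i+1}\rangle$.

The actor is a direct search [Kolda et al., 2003] over a finite set of moves $\mathcal U$ containing $0$.

> **Algorithm 1: AC-RR**
>
> **Input:** $\theta_0,\ \mathcal U,\ K,\ B,\ \alpha,\ n,\ \eta$.
>
> For $k=0,\dots,K-1$:
>
> 1. *Critic phase.* For each $u\in\mathcal U$, let $\hat J(u)$ be the median of $B$ block estimates with $\theta'=\theta_k+u$. In *on-policy mode*, each candidate has its own blocks, with $\theta=\theta'$. In *shared mode*, all candidates use the same $B$ blocks, with $\theta=\theta_k$.
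> 2. *Actor phase.* Let $\hat u$ maximize $\hat J$. If $\hat J(\hat u)<\hat J(0)+2\alpha$, stop. Otherwise set $\theta_{k+1}=\theta_k+\hat u$.
>
> **Output:** the last iterate $\hat\theta$.

## 4 SAMPLE COMPLEXITY OF THE PROPOSED ALGORITHM

The two critic assumptions involve constants $C,R\ge1$ and a radius $\varrho\ge0$. They concern all pairs with $\|\theta'-\theta\|\le\varrho$. Theorem 1 uses only $\varrho=0$.

**Assumption 2.** For every $u\in\mathbb R^p$, $\langle x_{\theta'},u\rangle^2\le C\,u^\top\Sigma_\theta u$.

**Assumption 3.** There is $\zeta$ with $\|\zeta\|\le R$ such that $f=Q^{\pi_{\theta'}}-\langle\phi,\zeta\rangle$ satisfies

$$\mathbb E_{\nu_\theta}f^2\le\epsilon_{\rm app},\qquad|\mathbb E_{\rho_{\theta'}}f|\le\sqrt{C\epsilon_{\rm app}}.$$

**Assumption 4.** For all states, actions and parameters:

(a) $\|\psi_\theta\|\le G_1$.

(b) $\|\psi_{\theta_1}-\psi_{\theta_2}\|\le G_2\|\theta_1-\theta_2\|$.

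**Assumption 5.** There are $\beta\ge0$ and $\Lambda\ge1/G_1$ such that $D(\theta)\le\beta+\Lambda\|\nabla J(\theta)\|$ whenever $J(\theta)\ge J(\theta_0)$.

**Comments on Assumptions 2–3:** For $\varrho=0$, there are two standard ways to satisfy them.

- Suppose $1+\chi^2(\rho\|d^{\pi_\theta})\le C$. Cauchy–Schwarz gives Assumption 2 and the second inequality of Assumption 3. What remains is the stationary error bound of Ganesh et al. [2025]. No eigenvalue condition is needed, which matters because $\lambda_{\min}(\Sigma_\theta)\le1/p$.
- Suppose $\Sigma_\theta\succeq\lambda_0I$, as used in their Lemma 8. Then Assumption 2 holds with $C=1/\lambda_0$. Their equation (64) also uses the critic's mean-square error under the discounted visitation distribution, which dominates $\rho/H$. If one critic has error $\epsilon_{\rm app}$ under both distributions, Assumption 3 holds with $H\epsilon_{\rm app}$.

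Some condition at $\rho$ is necessary, as Appendix D shows.

**Comments on Assumptions 4–5:** Assumption 4 is their score assumption. Assumption 5 follows from their remaining actor assumptions. In the usual normalization, those say that the Fisher matrix satisfies $F(\theta)\succeq\mu I$ and that

$$\mathbb E_{\nu^*}\big(A^{\pi_\theta}-(1-\gamma)\psi_\theta^\top F(\theta)^{-1}\nabla J(\theta)\big)^2\le\epsilon_{\rm bias},$$

where $\nu^*$ is the optimal policy's discounted visitation distribution. The performance difference identity gives

$$D(\theta)=H\,\mathbb E_{\nu^*}A^{\pi_\theta}\le H\sqrt{\epsilon_{\rm bias}}+(G_1/\mu)\|\nabla J(\theta)\|.$$

This implication is known [Ding et al., 2022]. Thus $\beta=H\sqrt{\epsilon_{\rm bias}}$ and $\Lambda=G_1/\mu$. Taking the trace of $F$ also gives $d\le G_1^2/\mu$. Appendix D contains an example with $\beta=\epsilon_{\rm app}=0$ and a suboptimal $\theta_0$, so our assumptions are not vacuous.

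**Parameters.** Fix $\epsilon\in(0,1/3]$ and $\delta\in(0,1)$. Let $\lambda_0\ge0$ be a common lower bound on the eigenvalues of all $\Sigma_\theta$. The value $0$ is allowed, with $1/0=\infty$. Given $\mathcal U$ and a number $M\ge1$, set

$$\alpha=\frac{\epsilon}{8M},\qquad \alpha_0=\frac{\alpha}{12\sqrt C},\qquad K=\Big\lceil2M\ln\frac H\epsilon\Big\rceil,\qquad B=\Big\lceil8\ln\frac{K|\mathcal U|}\delta\Big\rceil,$$

$$S=\Big\lceil\min\Big\{\frac{16R^2}{\alpha_0^2},\frac{34R}{\alpha_0\sqrt{\lambda_0}}\Big\}\Big\rceil,\qquad \eta=\frac Sn.$$

The block length may be any integer satisfying

$$n\ge\max\{(14H/\alpha_0)^2,\ S\tau\},\qquad\tau=\big\lceil(1+2t_{\rm mix}/H)\ln(2n^2)\big\rceil.\tag{3}$$

The mixing time enters only through this lower bound on the budget. Neither $\beta$ nor $\epsilon_{\rm app}$ is an input.

**Theorem 1.** *Let Assumptions 1–5 hold with $\varrho=0$, and fix $\iota\in(0,1]$. Put*

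$$L=32H(G_1^2+G_2)\ln^2\frac{60H^2}{\epsilon},\qquad h=\frac{\iota}{4\sqrt d\,\Lambda L},\qquad M=\frac{8d\Lambda^2L}{\iota}.$$

*Run Algorithm 1 in on-policy mode with $\mathcal U=\{0,\pm he_1,\dots,\pm he_d\}$. With probability at least $1-\delta$,*

$$J^*-J(\hat\theta)\le(1+\iota)\beta+192K\sqrt{C\epsilon_{\rm app}}+\epsilon.\tag{4}$$

*No restart is used. For the smallest $n$ allowed by (3), the expected number of transitions is*

$$\tilde{\mathcal O}\left(dM\left[\frac{CH^3M^2}{\epsilon^2}+(H+t_{\rm mix})\min\Big\{\frac{CR^2M^2}{\epsilon^2},\frac{RM\sqrt{C/\lambda_0}}{\epsilon}\Big\}\right]\right).\tag{5}$$

To compare with (1), take $\iota=1$ and $R=\mathcal O(H)$, and fix $d,\Lambda,G_1,G_2,C$. The floor in (4) is then $2H\sqrt{\epsilon_{\rm bias}}+\tilde{\mathcal O}(H\sqrt{\epsilon_{\rm app}})$, with no width term. The cost is $\tilde{\mathcal O}(H^5(H+t_{\rm mix})/\epsilon^2)$, against $\tilde{\mathcal O}(H^6t_{\rm mix}^2/\epsilon^2)$ from (1). For fixed $\lambda_0>0$, it is $\tilde{\mathcal O}(H^6/\epsilon^2+H^3t_{\rm mix}/\epsilon)$.

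**Theorem 2.** *Let Assumptions 1–3, 4(a) and 5 hold with $\varrho=1/(2G_1\sqrt H)$, and put $M=4\Lambda/\varrho$. Let $\mathcal U$ consist of $0$ and a smallest $\varrho\epsilon/(4\Lambda G_1H^2)$-net contained in the ball of radius $\varrho$. In shared mode, Algorithm 1 satisfies (4) with $\iota=0$ with probability at least $1-\delta$, and its cost satisfies (5).*

Theorem 2 needs no Lipschitz score and lowers the cost above to $\tilde{\mathcal O}(H^{7/2}(H+t_{\rm mix})/\epsilon^2)$. Its computation is exponential in $d$.

## 5 PROOF OUTLINE

The proof treats the policy update, the available moves and the critic in turn.

### 5.1 POLICY UPDATE ANALYSIS

For $\bar\beta\ge\beta$, call $\mathcal U$ *$(\bar\beta,M)$-improving* if

$$\max_{u\in\mathcal U}J(\theta+u)-J(\theta)\ge(D(\theta)-\beta)/M$$

whenever $J(\theta)\ge J(\theta_0)$ and $D(\theta)>\bar\beta+\epsilon$.

**Lemma 1.** *Suppose $\mathcal U$ is $(\bar\beta,M)$-improving and every median has error at most $\alpha+\epsilon_c$, where $\epsilon_c\ge0$. Then $D(\hat\theta)\le\bar\beta+\epsilon+6K\epsilon_c$.*

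### 5.2 SEARCH STEP ANALYSIS

**Lemma 2 (Curvature of the gap).** *Under Assumption 4, for every $\theta$, unit vector $v$ and $0\le h\le L^{-1/2}$,*

$$D(\theta+hv)\le D(\theta)+h\langle\nabla D(\theta),v\rangle+Lh^2\big(D(\theta)+\epsilon\big).$$

**Lemma 3.** *The move set in Theorem 1 is $((1+\iota)\beta,M)$-improving. The move set in Theorem 2 is $(\beta,M)$-improving.*

Lemmas 1–3 are proved in Appendix B.

### 5.3 CRITIC ANALYSIS

Fix a block and write $x=x_{\theta'}/\sqrt C$. Define the forward recursion

$$u_1=0,\qquad w_i=\langle\phi_i,u_i\rangle,\qquad u_{i+1}=u_i+\eta(x-w_i\phi_i).\tag{6}$$

For the analysis, extend the block to $2n$ recorded segments, so that this sequence is independent of $N$. In the next two lemmas, Assumptions 1–3, 4(a) and (3) hold, and $\|\theta'-\theta\|\le\varrho\le1/(2G_1\sqrt H)$. Expectations are conditional on the history before the block.

**Lemma 4 (Size of the weights).** *For every $1\le j\le2n$,*

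$$\frac1j\sum_{i\le j}\mathbb Ew_i^2\le49,\qquad\mathbb E\|u_{j+1}\|^2\le16\eta j,\qquad\frac1j\sum_{i\le j}\mathbb E\,u_i^\top\Sigma_\theta u_i\le24^2.$$

**Lemma 5 (Error of the critic).** $\ \mathbb E|\tilde J-J(\theta')|\le8\sqrt{C\epsilon_{\rm app}}+\alpha/4$.

These are proved in Appendix A. Appendix C combines the five lemmas.

## 6 LOWER BOUNDS

Here an algorithm may choose arbitrary actions along one trajectory started from $\rho$, and it outputs a parameter $\hat\theta$. All instances have $\gamma=1/2$ and satisfy the hypotheses of both theorems, with $G_1,G_2,\Lambda,R,t_{\rm mix}$ bounded by absolute constants.

**Theorem 3.**

*(a) Let $C\ge36$ and $\epsilon\le1/100$. There are two instances with $d=1$ and $\beta=\epsilon_{\rm app}=0$ such that achieving $D(\hat\theta)\le\epsilon$ with probability $3/4$ on both requires $\Omega(C/\epsilon^2)$ expected transitions.*

*In each remaining part, there is a family of instances such that every algorithm of the stated kind suffers the stated error with probability at least $1/4$ on some member.*

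*(b) Let $C\ge36$ and $0<C\epsilon_{\rm app}\le1/16$. With $\beta=0$ and any number of transitions, $D(\hat\theta)\ge\frac15\sqrt{C\epsilon_{\rm app}}$.*

*(c) Let $0<\epsilon_{\rm app}\le1/256$ and fix a transition budget. Even for irreducible chains with $\rho\le\frac43d^{\pi_\theta}$, $D(\hat\theta)\ge\beta+\frac13\sqrt{\epsilon_{\rm app}}$.*

*(d) Let $\epsilon_{\rm app}>0$ be sufficiently small and $C=6$. Suppose the policy class is accessed through an oracle that returns $\pi_\theta$ and all its derivatives at a queried $\theta$. With at most $\frac12e^{d/32}-1$ queries, $D(\hat\theta)\ge\beta+\frac18\epsilon_{\rm app}^{1/4}$.*

Parts (a) and (b) match the dependence on $\epsilon$, $C$ and $\epsilon_{\rm app}$ in (4) and (5), up to logarithms. Part (c) shows that good coverage does not make the critic dispensable. Part (d), with $d\asymp\log^2(1/\epsilon_{\rm app})$, shows that polynomially many queries cannot give the guarantee of Theorem 2. So the factor $1+\iota$ in Theorem 1 cannot simply be dropped. The proofs are in Appendix D.

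## 7 CONCLUSIONS

A critic can replace restarts in discounted policy optimization without losing the $\epsilon^{-2}$ rate. The resulting bound also removes the width term and the critic eigenvalue requirement from (1), and improves the dependence on the mixing time.

The result has limits. It concerns a new algorithm with a linearized critic, not NAC-DD itself. The sample cost and the coefficient of $\sqrt{\epsilon_{\rm app}}$ carry logarithms and polynomial factors in $d$ and $\Lambda$ that can exceed those of methods with restarts. We do not claim optimality in these factors, in $H$ or in $t_{\rm mix}$.

## A NEURAL CRITIC ANALYSIS

If $\Pr(T\ge t)=\gamma^t$, then for $0<z<1/\gamma$,

$$\mathbb Ez^{T+1}=\big(1+H(z^{-1}-1)\big)^{-1}.\tag{7}$$

Let $\mathcal F_i$ be the history up to and including $z_i$. The next $\tau$ segments contain $\ell$ transitions, where $\ell$ is a sum of $\tau$ independent copies of $T+1$ and is independent of the trajectory. The first transition uses the action already fixed in $z_i$. So, given $\mathcal F_i$, the total variation distance of $z_{i+\tau}$ from $\nu_\theta$ is at most

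$$\mathbb E\,2^{-\lfloor(\ell-1)/t_{\rm mix}\rfloor}\le2\,\mathbb E\,2^{-\ell/t_{\rm mix}}\le2\Big(1+\frac{H\ln2}{t_{\rm mix}}\Big)^{-\tau}\le n^{-2}.\tag{8}$$

The last step uses $\ln(1+c)\ge1/(1+1/c)$. Since $n\ge\tau$ segments are discarded, the law of every recorded $z_i$ is also within $n^{-2}$ of $\nu_\theta$. Condition (3) gives $\eta\tau\le1$ and $\eta\le1/2$.

### A.1 PROOF OF LEMMA 4

Write $|u|_\Sigma=(u^\top\Sigma_\theta u)^{1/2}\le\|u\|$. Assumption 2 says $|\langle x,u\rangle|\le|u|_\Sigma$, so $\|x\|\le1$. Each matrix $I-\eta\phi_i\phi_i^\top$ has norm at most one. Hence $\|u_i\|\le\eta(i-1)\le n$ for $i\le2n+1$.

For a random sequence $c$, let $\|c\|_j=(j^{-1}\sum_{i\le j}\mathbb Ec_i^2)^{1/2}$. Put $W=\|w\|_j$ and $V=\|\,|u|_\Sigma\|_j$. Expanding (6) gives

$$\begin{aligned}\|u_{i+1}\|^2&\le\|u_i\|^2+2\eta\langle x,u_i\rangle-2\eta w_i^2+2\eta^2(1+w_i^2)\\&\le\|u_i\|^2+2\eta|u_i|_\Sigma-\eta w_i^2+\eta.\end{aligned}$$

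Summing and taking expectations,

$$\frac{\mathbb E\|u_{j+1}\|^2}{\eta j}+W^2\le1+2V.\tag{9}$$

To bound $V$, set $u_i=0$ and $w_i=0$ for $i\le0$, and let $b_i=\|u_i-u_{i-\tau}\|$. Then $b_i\le\eta\sum_{l=i-\tau}^{i-1}(1+|w_l|)$. Minkowski's inequality gives $\|b\|_j\le\eta\tau(1+W)\le1+W$.

For $i>\tau$, the vector $u_{i-\tau}$ is $\mathcal F_{i-\tau}$-measurable and has norm at most $n$. For $i\le\tau$ it is zero. By (8),

$$\mathbb E|u_{i-\tau}|_\Sigma^2\le\mathbb E\langle\phi_i,u_{i-\tau}\rangle^2+1\le\mathbb E(|w_i|+b_i)^2+1.$$

Since $|u_i|_\Sigma\le|u_{i-\tau}|_\Sigma+b_i$, we obtain $V\le W+1+2\|b\|_j\le3(1+W)$.

The right side of (9) is therefore at most $7+6W$. It follows that $W\le7$ and $V\le24$. Finally, $\mathbb E\|u_{j+1}\|^2/(\eta j)\le7+6W-W^2\le16$. ∎

### A.2 PROOF OF LEMMA 5

**Targets.** A change of measure gives $\mathbb E[y_i|\mathcal F_i]=Q^{\pi_{\theta'}}(z_i)$. Each likelihood ratio has conditional mean one and conditional variance at most $(e^{G_1\varrho}-1)^2\le1/(2H)$. Thus

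$$\mathbb E[y_i^2|\mathcal F_i]\le H^2\sum_{t\ge0}(1-\gamma)\gamma^t\Big(1+\frac1{2H}\Big)^t\le2H^2.$$

**Duality.** By (2), (6) and the symmetry of $I-\eta\phi_i\phi_i^\top$,

$$\langle u_i,\zeta_i\rangle=\langle u_{i+1},\zeta_{i+1}\rangle-\eta\langle x,\zeta_{i+1}\rangle+\eta w_iy_i.$$

Sum over $i\le N$ and use $u_1=\zeta_{N+1}=0$. This gives $\tilde J/\sqrt C=N^{-1}\sum_iw_iy_i$. Summing (6) gives $N^{-1}\sum_iw_i\phi_i=x-u_{N+1}/(\eta N)$. With $\zeta$ and $f$ from Assumption 3, we conclude that

$$\frac{\tilde J}{\sqrt C}-\langle x,\zeta\rangle=\frac1N\sum_{i\le N}w_i\big(y_i-Q^{\pi_{\theta'}}(z_i)\big)+\frac1N\sum_{i\le N}w_if(z_i)-\frac{\langle u_{N+1},\zeta\rangle}{\eta N}.\tag{10}$$

We bound the expected absolute value of each term using Lemma 4.

**Noise.** The weight $w_i$ is $\mathcal F_i$-measurable, and $y_i$ is $\mathcal F_{i+1}$-measurable. Given $N$, the first sum is therefore a martingale. Orthogonality bounds its contribution by $14H/\sqrt n\le\alpha_0$.

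**Approximation.** Since $|f|\le H+R$, we have $\mathbb Ef(z_i)^2\le\epsilon_{\rm app}+(H+R)^2/n^2$. Cauchy–Schwarz bounds the second term by $7\sqrt{\epsilon_{\rm app}}+7(H+R)/n$. The last summand is at most $\alpha_0$. For $R\le H$, this follows from $n\ge14H/\alpha_0$. For $R>H$, it follows from $n\ge S\ge14R/\alpha_0$.

**Imbalance.** The third term contributes at most $4R/\sqrt S$. If $\lambda_0>0$, the uniform choice of $N$ also gives

$$\mathbb E\|u_{N+1}\|^2\le\frac1{n\lambda_0}\sum_{i\le2n}\mathbb E|u_i|_\Sigma^2\le\frac{34^2}{\lambda_0}.$$

This bounds the same term by $34R/(S\sqrt{\lambda_0})$. By the choice of $S$, the smaller bound is at most $\alpha_0$.

Finally, $|\sqrt C\langle x,\zeta\rangle-J(\theta')|=|\mathbb E_{\rho_{\theta'}}f|\le\sqrt{C\epsilon_{\rm app}}$. Multiply (10) by $\sqrt C$ and use $3\alpha_0\sqrt C=\alpha/4$. ∎

## B PROOF OF LEMMAS 1, 2 AND 3

**Proof of Lemma 1.** Call $\theta$ *far* if $D(\theta)>\bar\beta+\epsilon+8M\epsilon_c$. Suppose $\theta_k$ is far and $J(\theta_k)\ge J(\theta_0)$. The best true gain $g$ among the candidates satisfies

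$$g\ge(D(\theta_k)-\beta)/M>8(\alpha+\epsilon_c).$$

The best estimated gain is at least $g-2(\alpha+\epsilon_c)>2\alpha$, so the algorithm moves. Its true gain is at least $g-2(\alpha+\epsilon_c)\ge g/2$. Hence $J$ increases and

$$D(\theta_{k+1})-\beta\le\Big(1-\frac1{2M}\Big)(D(\theta_k)-\beta).$$

By induction this holds until the first iterate that is not far. Such an iterate occurs by time $K$, because $He^{-K/(2M)}\le\epsilon$.

Each later move has estimated gain at least $2\alpha$, so it lowers $J$ by at most $2\epsilon_c$. Therefore $D(\hat\theta)\le\bar\beta+\epsilon+(8M+2K)\epsilon_c$. The claim follows from $K\ge2M$. ∎

**Proof of Lemma 2.** Consider a trajectory of $\pi_\theta$ from $\rho$ and an independent $T$ with $\Pr(T\ge t)=\gamma^t$. This trajectory is used only in the analysis. Define

$$Y=H\big(V^*(s_T)-Q^*(s_T,a_T)\big),\qquad\Psi=\sum_{t=0}^T\langle\psi_\theta(s_t,a_t),v\rangle.$$

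Optimality gives $0\le Y\le H^2$. The performance difference identity gives $D(\theta)=\mathbb EY$. The likelihood-ratio formula gives $\langle\nabla D(\theta),v\rangle=\mathbb E[Y\Psi]$.

By Assumption 4(b), the log-likelihood ratio of $\pi_{\theta+hv}$ to $\pi_\theta$ up to time $T$ is at most $X=h\Psi+G_2h^2(T+1)/2$. Since $Y\ge0$,

$$D(\theta+hv)-D(\theta)-h\langle\nabla D(\theta),v\rangle\le\mathbb E[YZ],\qquad Z=e^X-1-h\Psi.\tag{11}$$

By (7), $\mathbb Ee^{(T+1)/(2H)}\le2$. The terms of $\Psi$ are martingale differences bounded by $G_1$. Conditioning on $T$ and applying Hoeffding's lemma then gives $\mathbb Ee^{|\Psi|/(G_1\sqrt H)}\le4$. By Cauchy–Schwarz,

$$\mathbb Ee^{U/2}\le3,\qquad\text{where }U=\frac{|\Psi|}{G_1\sqrt H}+\frac{T+1}{2H}.$$

Put $c=h\sqrt{H(G_1^2+G_2)}$ and $U_0=4\ln(60H^2/\epsilon)\ge16$. Then $Lh^2=2c^2U_0^2$, so $c\le1/U_0$. We have $|X|\le cU$ and $e^X-1-X\le X^2e^{|X|}/2$. Therefore

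$$Z\le c^2\big(U+\tfrac12U^2e^{cU}\big).$$

On $\{U\le U_0\}$, this is at most $2c^2U_0^2=Lh^2$. That event contributes at most $Lh^2D(\theta)$ to (11).

On $\{U>U_0\}$, the bound $c\le1/8$ gives $Z\le20c^2e^{U/4}\le20c^2e^{-U_0/4}e^{U/2}$. That event contributes at most $60H^2c^2e^{-U_0/4}=c^2\epsilon\le Lh^2\epsilon$. ∎

**Proof of Lemma 3.** Let $J(\theta)\ge J(\theta_0)$ and put $\Delta=D(\theta)-\beta$.

For Theorem 1, suppose $\Delta>\iota\beta+\epsilon$. Then $D(\theta)+\epsilon\le2\Delta/\iota$. By Assumption 5, $J$ has derivative at least $\Delta/(\Lambda\sqrt d)$ in some signed coordinate direction. Also $h\le L^{-1/2}$, because $\Lambda G_1\ge1$. By Lemma 2, the corresponding move gains at least

$$\frac{h\Delta}{\Lambda\sqrt d}-\frac{2Lh^2\Delta}{\iota}=\frac\Delta M.$$

For Theorem 2, suppose $\Delta>\epsilon$ and put $c=\Delta/(2\Lambda)$. Let $\theta'$ maximize $J(\cdot)-c\|\cdot-\theta\|$ over the closed ball of radius $\varrho$ around $\theta$. If $\theta'$ lies on the boundary, it gains at least $c\varrho$.

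Otherwise, local maximality and the triangle inequality give $\|\nabla J(\theta')\|\le c$. Since $J(\theta')\ge J(\theta)$, Assumption 5 gives $D(\theta')-\beta\le\Delta/2$. The gain is then at least $\Delta/2\ge c\varrho$, as $\varrho\le\Lambda$.

The policy gradient theorem gives $\|\nabla J\|\le G_1H^2$. Rounding $\theta'$ to the net therefore loses at most $\varrho\epsilon/(4\Lambda)$. The remaining gain is at least $\varrho\Delta/(4\Lambda)=\Delta/M$. ∎

## C PROOF OF THEOREMS 1 AND 2

Put $\epsilon_c=32\sqrt{C\epsilon_{\rm app}}$. Each candidate is fixed before its blocks are collected. By Lemma 5 and Markov's inequality, each block errs by more than $\alpha+\epsilon_c$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, at least half of a candidate's $B$ blocks err in this way with probability at most $e^{-B/8}$. There are at most $K|\mathcal U|$ candidates. Hence, with probability at least $1-\delta$, all medians have error at most $\alpha+\epsilon_c$. Lemmas 1 and 3 now give (4).

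A block uses at most $3nH$ expected transitions. For the smallest $n$ in (3), this is $\tilde{\mathcal O}(CH^3/\alpha^2+(H+t_{\rm mix})S)$.

On-policy mode uses at most $K(2d+1)B$ blocks. Shared mode uses at most $KB$ blocks, and there $\ln|\mathcal U|=\tilde{\mathcal O}(d)$ by the volume bound for nets. Both counts are $\tilde{\mathcal O}(dM)$, which gives (5). ∎

## D PROOF OF THEOREM 3

In parts (a)–(c), a state is a location $z$ together with a bit $b$, and the reward is $b$. Actions are $a=\pm1$, with $\pi_\theta(a)=(1+a\tanh\theta)/2$ and $\theta_0=0$. The score is $a-\tanh\theta$, so $G_1=2$ and $G_2=1$.

The next location is drawn independently of the past. The next bit has mean $1/2+\xi_za$, where $|\xi_z|\le\xi\le1/8$. Thus $t_{\rm mix}\le2$. Each instance has a hidden sign $\sigma$ and will satisfy, for some $A>0$,

$$D(\theta)-\beta=A(1-\sigma\tanh\theta).\tag{12}$$

Assumption 5 then holds with $\Lambda=1$, since $1-t\le1-t^2$ on $[0,1]$. An output with $\sigma\hat\theta\le0$ has $D(\hat\theta)\ge\beta+A$.

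**Parts (a) and (b).** Use the locations *start*, *twin* and *idle*, with $\rho$ concentrated on $(\text{start},0)$. The next location is twin with probability $q=18/C$ and idle otherwise. Set $\xi_{\rm start}=\sigma\xi$, $\xi_{\rm idle}=0$ and $\xi_{\rm twin}\in\{0,\sigma\xi\}$. Then

$$Q^{\pi_\theta}(z,b,a)=b+\tfrac12+\tfrac12\xi_za+\tfrac12q\,\xi_{\rm twin}\tanh\theta.$$

Equation (12) holds with $\beta=0$ and $A\ge\xi/2$.

Take $\phi=(1,\,2b-1,\,a\mathbf 1\{z\ne\text{idle}\})/\sqrt3$ and $R=3$. Under $\nu_\theta$, the last two entries of $\sqrt3\phi$ are independent. Their means are at most $1/2$ in absolute value, and their variances are at least $q/2$. With $\bar u=\sqrt3\,\mathbb E\langle\phi,u\rangle$,

$$\|u\|^2\le3(\bar u^2+u_2^2+u_3^2)\le(18/q)\,u^\top\Sigma_\theta u.$$

This proves Assumption 2.

For (a), set $\xi=3\epsilon$ and $\xi_{\rm twin}=\sigma\xi$, so the critic is exact. Only transitions from start or twin distinguish the signs, and each has Kullback–Leibler divergence at most $11\xi^2$. An algorithm with $\bar T$ expected transitions makes at most $1+q\bar T$ such transitions in expectation. Success with probability $3/4$ under both signs requires divergence at least $1/2$, by Pinsker's inequality. Hence $99\epsilon^2(1+q\bar T)\ge1/2$, which proves (a).

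For (b), set $\xi=\sqrt{2C\epsilon_{\rm app}/9}$ and $\xi_{\rm twin}=0$. The critic that is exact at start and idle has stationary error $q\xi^2/4=\epsilon_{\rm app}$. The two instances differ only in the first transition, so their laws are within total variation $2\xi\le1/4$. For one sign, $\sigma\hat\theta\le0$ has probability at least $3/8$. The error is then at least $\xi/2\ge\frac15\sqrt{C\epsilon_{\rm app}}$.

In this last example, another critic has zero stationary error. The condition at $\rho$ in Assumption 3 therefore cannot be omitted.

**Part (c).** This adapts the unknown-sampling-design argument of Robins and Ritov [1997]. Take $3I$ locations. Label a uniformly random set of $2I$ of them $\sigma$, and label the rest $-\sigma$. Let $\xi_z$ be $\xi=2\sqrt{\epsilon_{\rm app}}$ times the label of $z$.

To draw the next location, choose a fair label and then a uniform location with that label. Let $\rho$ be uniform on states. The chain is irreducible and $\rho\le\frac43d^{\pi_\theta}$. Moreover,

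$$Q^{\pi_\theta}=b+\tfrac12+\tfrac12\xi_za,\qquad J(\theta)=1+\tfrac16\sigma\xi\tanh\theta,\qquad J^*=1+\xi.$$

The features $(1,2b-1)/\sqrt2$ satisfy Assumptions 2 and 3 with $C=1$ and $R=2$. Equation (12) holds with $\beta=5\xi/6$ and $A=\frac13\sqrt{\epsilon_{\rm app}}$.

Reveal the label of every visited location. For a fixed budget and $I\to\infty$, no location repeats with probability $1-o(1)$. On that event, by symmetry, the names of the locations carry no information about $\sigma$. All labels after the first are fair, and the first equals $\sigma$ with probability $2/3$. The two mixtures are thus within total variation $1/3+o(1)$. For large $I$, the average probability that $\sigma\hat\theta\le0$ exceeds $1/4$.

**Part (d).** We hide the ascent direction in a cone, as in Kornowski and Shamir [2021]. Put $\xi=(\epsilon_{\rm app}/169)^{1/4}$ and $\theta_0=0$. For $v\in\mathcal V=\{\pm d^{-1/2}\}^d$, define

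$$g_v(\theta)=\langle v,\theta\rangle-\tfrac12\sqrt{\xi^2+\|\theta\|^2}+\tfrac\xi2,\qquad f_v=\chi\circ g_v.$$

Here $\chi$ is smooth, zero on $(-\infty,-\xi]$ and constant on $[2,\infty)$. It satisfies $0\le\chi'\le1$, $\chi'=1$ on $[0,1]$ and $|\chi''|=\mathcal O(1/\xi)$.

Let $\omega$ be a fixed smooth radial cutoff with values in $[0,1]$, rescaled to equal $1$ for $\|\theta\|\le6\xi$ and $0$ for $\|\theta\|\ge12\xi$. Then $0\le\omega f_v\le13\xi$. Both $\omega f_v$ and $(1-\omega)f_v$ have gradients of norm $\mathcal O(1)$ and Hessians of norm $\mathcal O(1/\xi)$. The second function is supported in the closed set

$$\mathcal K_v=\{\theta:\|\theta\|\ge6\xi,\ \langle v,\theta\rangle\ge\|\theta\|/4\}.$$

The states are *start*, *twin* and a set of leaves. The leaves are *outer*, *dummy* and one leaf for each $v'\in\mathcal V$. Let $\rho$ be concentrated on start. Actions lie in $\{0,1\}$, and the reward is the action at a leaf and zero elsewhere. Transitions ignore the action. With hidden vector $v$, they are:

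- From start, go to outer with probability $9/10$ and to leaf $v$ otherwise.
- From twin, go to outer with probability $9/10$ and to dummy otherwise.
- From a leaf, go to twin or dummy with equal probability.

The mixing time is bounded by an absolute constant. Let $A_0\ge9/20$ be the expected discounted number of visits to outer. The policy is uniform except that

$$\pi_\theta(1|\text{outer})=\tfrac12+\xi(1-\omega)f_v/A_0,\qquad\pi_\theta(1|v')=\tfrac12+20\xi\,\omega f_{v'}.$$

For small $\xi$, all action probabilities lie in $[1/4,3/4]$, and $G_1,G_2=\mathcal O(1)$. Also $J=J_0+\xi f_v$ for a constant $J_0$.

Set $\beta=J^*-J_0-\xi\chi(1)$, which is positive for small $\xi$. The superlevel set of $\theta_0$ is $\{g_v\ge0\}$. Where $0\le g_v\le1$, we have $D-\beta\le\xi$ and $\langle\nabla J,v\rangle\ge\xi/2$. Where $g_v\ge1$, we have $D\le\beta$. So Assumption 5 holds with $\Lambda=2$.

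Use three indicator features: start or twin, a leaf with action $0$, and a leaf with action $1$. Each has stationary mass at least $1/6$, so $C=6$. With $R=4$, these features represent $Q^{\pi_\theta}$ exactly except at start. There the error is $\xi\omega f_v\le13\xi^2=\sqrt{\epsilon_{\rm app}}$, which proves Assumption 3.

Draw $v$ uniformly. The environment reveals nothing about $v$ unless the first transition reaches leaf $v$, which has probability $1/10$. Oracle answers outside $\mathcal K_v$ do not depend on $v$. By Hoeffding's inequality, a point chosen independently of $v$ lies in $\mathcal K_v$ with probability at most $e^{-d/32}$.

Couple the run with one that always receives these $v$-independent answers. A union bound over its queries and output gives $\Pr(\hat\theta\in\mathcal K_v)\le1/10+1/2$. Outside $\mathcal K_v$ we have $f_v\le13\xi$, so

$$D(\hat\theta)-\beta\ge\xi(1-13\xi)\ge\xi/2\ge\epsilon_{\rm app}^{1/4}/8.\qquad∎$$
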